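# On the Gap between Pointwise Causal Identification and Consistent Estimation for Continuous Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen (arXiv:2603.24333, 2026) showed that the ID algorithm identifies causal effects at every treatment value in dominated models with positive and continuous mechanisms. We show that this cannot be strengthened to consistent estimation, even with no requirement of a rate or of uniformity. We work in the subclass with $[0,1]$-valued observed variables, positive densities, compact parentless latent variables, and mechanisms continuous in total variation. There, the effect of a single treatment at a prescribed dose has a consistent estimator if and only if no bidirected path, within the ancestors of the outcome, joins a child of the treatment to an ancestor of the treatment. In Chen's full class the front-door effect also has no consistent estimator. For the napkin graph, no estimator is consistent even at almost every dose throughout the subclass.

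**Contents.** 1 Preliminaries. 2 Motivating questions and examples. 3 Estimation at a prescribed dose. 4 Estimation at almost every dose. 5 Discussion.

## 1 Preliminaries

We fix the model classes and the notion of estimability, following the terminology of [4]. Let $\mathfrak A$ be an acyclic directed mixed graph on $\mathcal V$. Every node is its own ancestor. A *district* is a connected component with respect to the bidirected edges. For disjoint non-empty $A,B\subseteq\mathcal V$, put $\mathcal D=\mathsf{Anc}_{\mathfrak A_{\mathcal V\setminus B}}(A)$. Observed variables take values in $[0,1]$, and densities refer to Lebesgue measure.

The class $\mathbb M_c^+(\mathfrak A)$ of [4, Section 5] consists of causal Bayesian networks with observable graph $\mathfrak A$. Their mechanisms are weakly continuous and have full support, and their kernels $\mathrm P(X_D\,\|\,\mathsf{do}(X_{\mathcal V\setminus D}))$, $D\subseteq\mathcal V$, are equivalent to products of reference measures. If all districts of $\mathfrak A_{\mathcal D}$ are intrinsic in the sense of [8], the theorem in that section identifies $\mathrm P(X_A\,\|\,\mathsf{do}(X_B=x_B))$ at every $x_B$.

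**Definition 1.1 (Models continuous in total variation).** A model $\mathcal M$ with observable graph $\mathfrak A$ belongs to $\mathbb M_{\rm tv}(\mathfrak A)$ if:

1. its latent variables $U$ are parentless and have full support on compact metric spaces;
2. each observed node $v$ has a jointly measurable, strictly positive density $k_v(x_v\,\|\,x_{\mathsf{Pa}(v)},u)$;
3. this density, as an element of $L^1(dx_v)$, depends continuously on the observed and latent parents.

We call $\mathcal M$ **regular** if, in addition, every $k_v$ is jointly continuous in all its arguments.

The observational density is $p_{\mathcal M}=\mathbb E_U\prod_v k_v$. We have $\mathbb M_{\rm tv}(\mathfrak A)\subseteq\mathbb M_c^+(\mathfrak A)$, so every impossibility result for the first class holds for the second.

**Definition 1.2 (Estimability).** For a continuous $f:[0,1]^A\to\mathbb R$ and a *dose* $x^\circ\in[0,1]^B$, let
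$$\Psi_f(\mathcal M,x^\circ)=\mathbb E_{\mathcal M}[f(X_A)\,\|\,\mathsf{do}(X_B=x^\circ)].$$
An *estimator* is a sequence of measurable functions $T_n$ of $n$ independent observations of $X_{\mathcal V}$. It is *consistent at* $\mathcal M$ if $T_n\to\Psi_f(\mathcal M,x^\circ)$ in probability. The effect is **estimable at $x^\circ$** over a class if, for every $f$, some estimator is consistent at every model of the class.

## 2 Motivating questions and examples

### 2.1 From identification to estimation

**Motivation 2.1.** The discussion in [4] raises the possibility that the assumptions used for pointwise identification also support estimation. Which pointwise identified effects are estimable? If an effect is not estimable at a prescribed dose, is it at least estimable at almost every dose?

**Example 2.2 (Three identified effects).** In each graph below, the effect of $b$ on $y$ is identified at every dose over $\mathbb M_c^+$. Our results give the following answers over $\mathbb M_{\rm tv}$.

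| Graph | Edges | Prescribed dose | Almost every dose |
|---|---|---|---|
| Front-door | $b\to m\to y$, $b\leftrightarrow y$ | yes (no over $\mathbb M_c^+$) | yes |
| Back-door | $z\to b\to y$, $z\leftrightarrow y$ | no | yes |
| Napkin | $w\to z\to b\to y$, $b\leftrightarrow w\leftrightarrow y$ | no | no |

The back-door case shows the difficulty. Rare, finely spaced values of $X_z$ can reveal the latent variable and send $X_b$ close to the dose. The mechanisms change little, but the observations near the dose are strongly confounded until the sample resolves that fine scale. A single model can contain infinitely many such scales.

### 2.2 Relation to earlier work

Pointwise identification through continuity goes back to Gill and Robins [5]. Tian and Pearl [13] showed that the effect of $b$ on $A$ is identifiable if no bidirected path within $\mathsf{Anc}(A)$ joins $b$ to a child of $b$. Our estimators use their district factorization. Our criterion replaces $b$ by an arbitrary ancestor of $b$.

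The closest lower bound is that of Robins and Ritov [9], revisited in [1]. It excludes *uniformly* consistent estimation of a treatment effect in the presence of a continuous covariate. Discontinuity of the identification map is studied in [2, 7]. Neither phenomenon by itself excludes a consistent estimator. In our lower bounds, one fixed model defeats the estimator at infinitely many sample sizes.

Hiding dependence on a fine scale is an idea from [9] and from Shah and Peters [11]. The topology in Section 3.3, and its connection with consistency, are due to Le Cam and Schwartz [6]. Pointwise testability of conditional independence is studied in [3], by a category argument, and in [12]. In our setting the hidden dependence must also be created by small changes of continuous mechanisms, and it must imitate another model on the same graph.

## 3 Estimation at a prescribed dose

### 3.1 A graphical criterion

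**Definition 3.1 (Return path).** A **return path** is a bidirected path from a child of some $b\in B$ to an ancestor of the same $b$.

**Theorem 3.2 (Estimability at a prescribed dose).** Fix $A$, $B$ and $x^\circ$.

1. If no return path is contained in $\mathsf{Anc}(A)$, the effect is estimable at $x^\circ$ over $\mathbb M_{\rm tv}(\mathfrak A)$. The interventional law can even be estimated consistently in total variation.
2. Suppose some return path has all its nodes, except possibly the last, in $\mathcal D$. Then there are a continuous $f$ and $\gamma>0$ with the following property. For every estimator consistent at all regular models, some $\mathcal M\in\mathbb M_{\rm tv}(\mathfrak A)$ satisfies
$$\Psi_f(\mathcal M,\cdot)\equiv0,\qquad \limsup_{n\to\infty}\mathrm P_{\mathcal M}(T_n>\gamma)=1.$$
This model can be chosen with binary latent variables and all $k_v\ge\frac12$.

In particular, bounding the treatment density away from zero does not help.

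**Corollary 3.3 (Complete criterion for one treatment).** If $B=\{b\}$, the effect is estimable at $x^\circ$ over $\mathbb M_{\rm tv}(\mathfrak A)$ if and only if no return path is contained in $\mathsf{Anc}(A)$.

*Proof.* Stop such a path at its first node in $\mathsf{Anc}(b)$. The earlier nodes are ancestors of $A$ but not of $b$, so they lie in $\mathcal D$. Apply Theorem 3.2. ∎

**Corollary 3.4 (All effects in a graph).** The effects for all $A$ and $B$ are estimable at all doses over $\mathbb M_{\rm tv}(\mathfrak A)$ if and only if no district contains a node together with one of its proper descendants.

*Proof.* The ends of a return path form such a pair. Conversely, suppose $z$ and its proper descendant $y$ share a district. Let $b$ be the node before $y$ on a directed path from $z$ to $y$, and apply Corollary 3.3 with $A=\mathcal V\setminus\{b\}$. ∎

### 3.2 A consistent estimator

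For an a.e. positive integrable function $p$ on a cube with ordered coordinates, let $\Gamma_v(p)$ be the conditional density of $x_v$ given the earlier coordinates. We use three elementary facts.

- **(F1)** $\Gamma_v$ is $L^1$-continuous on such functions. Indeed, the marginals converge in $L^1$, so their ratios converge in measure. The ratios have integral one, so Scheffé's lemma applies.
- **(F2)** If conditional densities $\hat r_v(x_v\mid x_{<v})$ converge in $L^1$ to $r_v$ for each $v$, then $\prod_v\hat r_v\to\prod_v r_v$ in $L^1$, again by Scheffé's lemma.
- **(F3)** A histogram with $J$ equal cubical cells, built from $n$ draws from $p$, has expected $L^1$-distance at most $\sqrt{J/n}$ from the cell average of $p$. Cell averaging is an $L^1$-contraction. As $J\to\infty$, it tends to the identity uniformly on compact subsets of $L^1$.

By passing to subsequences, (F1) and (F2) also hold for convergence in probability. We make histograms positive by mixing them with the uniform density at weight $1/n$.

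*Proof of Theorem 3.2(1).* Discard the nodes outside $\mathsf{Anc}(A)$ and fix a topological order.

**Step 1: factorization.** Let $k_v^\circ$ be $k_v$ with its parents in $B$ frozen at the dose, as in node splitting [10]. Put $q_H=\mathbb E_U\prod_{v\in H}k_v^\circ$. The $A$-marginal of $q_{\mathcal V}$ is the interventional density. For $v$ in a district $S$, let
$$r_v=q_{S_{\le v}}/q_{S_{<v}}.\tag{1}$$
This is a conditional density of $x_v$ given $x_{<v}$. Different districts have disjoint latent parents, so $q_{\mathcal V}=\prod_v r_v$. By (F2), it suffices to estimate each $r_v$.

Fix $S$. Let $B_S$ be the set of treatments with a child in $S$, and put $C=\mathsf{Anc}(B_S)$. The hypothesis says that $C\cap S=\emptyset$. Fix $c\in[0,1]^C$ that agrees with the dose on $B_S$.

**Step 2: conditioning on a small box.** Since $C$ is ancestral, the density of $X_{\mathcal V\setminus C}$ given $(X_C,U)$ is $\prod_{v\notin C}k_v$. By telescoping, this density is $L^1$-continuous in $(x_C,u)$, and hence uniformly continuous. For a probability measure $\nu$ on the latent space, define
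$$p_\nu=\int\prod_{v\notin C}k_v\Big|_{x_C=c}\,\nu(du).$$
The map $\nu\mapsto p_\nu$ is continuous from the weak topology to $L^1$. Its range is therefore a compact set of positive densities.

Let $\nu_\rho$ be the law of $U$ given $\|X_C-c\|_\infty<\rho$. Given this event, the density of $X_{\mathcal V\setminus C}$ is within $o(1)$ of $p_{\nu_\rho}$ in $L^1$ as $\rho\to0$.

No latent parent of $S$ has a child in $C$. Under $\nu_\rho$, these latent variables therefore keep their law and remain independent of the others. For $v\in S$, the marginal of $p_{\nu_\rho}$ on the coordinates up to $v$ is thus $q_{S_{\le v}}$ times a factor free of $x_v$. Hence
$$\Gamma_v(p_{\nu_\rho})=r_v|_{x_C=c}\qquad\text{for every }\rho>0.\tag{2}$$

**Step 3: nearest neighbours.** Select the $\lfloor\sqrt n\rfloor$ observations whose $X_C$ is nearest to $c$, and let $\rho_n$ be the distance of the next one. If $C=\emptyset$, use the whole sample. Given $\rho_n$, the selected observations are independent draws from the law conditioned on $\|X_C-c\|_\infty<\rho_n$. Positivity gives $\rho_n\to0$ almost surely.

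Form their histogram $\hat p$ on $[0,1]^{\mathcal V\setminus C}$, with $J\to\infty$ and $J/\sqrt n\to0$. By Step 2 and (F3), $\|\hat p-p_{\nu_{\rho_n}}\|_1\to0$ in probability. Compactness, (F1) and (2) then give $\Gamma_v(\hat p)\to r_v|_{x_C=c}$ in $L^1$, in probability.

The error is at most $2$, so it also tends to zero after integration over the free coordinates of $c$. Finally, average the estimate over those free coordinates that come after $v$. This does not increase the error, because $r_v$ does not depend on them. The result is a conditional density as required in (F2). ∎

### 3.3 Oscillation and category

Let $\tau$ be the coarsest topology on densities for which $p\mapsto\int\varphi\,p^{\otimes n}$ is continuous for every $n$ and every bounded measurable $\varphi$. It is coarser than the $L^1$-topology. Periodic functions have period one, and their integrals are taken over one period. Frequencies $N$ and $L$ are positive integers.

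**Lemma 3.5 (Oscillation).** Let $F(x,t)$ be continuous on $[0,1]^d\times\mathbb R^d$ and periodic in each $t_i$. Put $\bar F(x)=\int F(x,t)\,dt$. Then $\int F(x,Nx)\,dx\to\int\bar F$, uniformly over any family of such $F$ that is compact in the supremum norm. If densities $p_N$ satisfy $\|p_N-F(\cdot,N\cdot)\|_1\to0$, then $p_N\to\bar F$ in $\tau$.

*Proof.* For the first claim, freeze the first argument on each cube of side $1/N$ and use equicontinuity. Applied to $\varphi F^{\otimes n}$, it gives $\int\varphi\,F(\cdot,N\cdot)^{\otimes n}\to\int\varphi\,\bar F^{\otimes n}$ for continuous $\varphi$. Since $F$ is bounded, this extends to integrable $\varphi$ by approximation. For fixed $n$ and bounded $\varphi$, replacing $F(\cdot,N\cdot)$ by $p_N$ costs $o(1)$. ∎

For models with the same latent variables, put
$$\mathrm d(\mathcal M,\mathcal M')=\sum_{v}\ \sup_{\text{parents}}\|k_v-k'_v\|_{L^1(dx_v)}.$$
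Telescoping gives $\|p_{\mathcal M}-p_{\mathcal M'}\|_1\le\mathrm d(\mathcal M,\mathcal M')$, and likewise for interventional densities.

**Lemma 3.6 (Category).** Let $\mathcal N$ be a non-empty set of regular models with the same latent variables. Let $\mathcal U_1,\mathcal U_2,\dots$ be $\tau$-open sets such that each $\{\mathcal M\in\mathcal N:p_{\mathcal M}\in\mathcal U_j\}$ is $\mathrm d$-dense in $\mathcal N$. Then some $\mathrm d$-limit $\mathcal M$ of members of $\mathcal N$ belongs to $\mathbb M_{\rm tv}$ and has $p_{\mathcal M}\in\bigcap_j\mathcal U_j$.

*Proof.* The completion of $\mathcal N$ consists of models whose densities are $L^1$-continuous in the parents. In it, each set $\{p_{\mathcal M}\in\mathcal U_j\}$ is open and dense.

Let $\mathcal Z_j$ be the set of models in which every density, at every parent value, vanishes on a set of measure less than $1/j$. If $\mathcal M\in\mathcal N$ has all densities at least $c>0$, then $\mathcal Z_j$ contains the open ball of radius $c/j$ about $\mathcal M$. So $\mathcal Z_j$ has dense interior. Baire's theorem gives a model in all these sets. Its densities are a.e. positive, and they have jointly measurable, strictly positive versions by the Doob–Radon–Nikodym theorem [4, Section 1]. ∎

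In each application, the members of $\mathcal N$ have $\Psi_f\equiv0$. We construct a regular *decoy* model with a non-zero effect, whose density lies in the $\tau$-closure of the densities from a small ball in $\mathcal N$.

### 3.4 Why a return path excludes consistency

Call $(g,h)$ an **$\eta$-pair** if $g$ and $h$ are continuous and periodic and
$$\int g=0,\quad -\eta\le g\le1,\quad h\ge0,\quad \int h=1,\quad g=1\text{ on }\operatorname{supp}h.$$
Such pairs exist for every $\eta>0$. They satisfy $\int|g|\le2\eta$ and $\int gh=1$.

*Proof of Theorem 3.2(2).* Let $b$ be the treatment of the return path, and put $E=\mathcal D\setminus\mathsf{Anc}(b)$. Stopping the path at its first node in $\mathsf{Anc}(b)$ gives
$$b\to s_0\leftrightarrow\cdots\leftrightarrow s_l\leftrightarrow z_0\to z_1\to\cdots\to z_m=b,$$
where $l,m\ge0$ and $S=\{s_0,\dots,s_l\}\subseteq E$.

**Step 1: carrying a signal to $A$.** Each $v\in E\setminus A$ has a child in $\mathcal D$. That child is not an ancestor of $b$, so it lies in $E$. Choose one and call it $v^+$. For $v\in E$, define
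$$o_v=\tfrac14\cos(2\pi x_v)\prod_{w:\,w^+=v}\cos(2\pi x_w),\qquad\text{and let}\quad f=\prod_{v\in A\cap E}\cos(2\pi x_v).$$
For $E'\subseteq E$,
$$\int f\prod_{v\in E'}o_v\,dx_E=\begin{cases}8^{-|E|},&E'=E,\\0,&E'\ne E.\end{cases}\tag{3}$$
In the first case every cosine occurs twice. In the second, the cosine of the topologically last node of $E\setminus E'$ occurs exactly once.

**Step 2: the family $\mathcal N$.** Put independent uniform signs $\xi_0,\dots,\xi_l$ on the successive bidirected edges of the path, and set $\xi_{-1}=1$. Use the mechanisms
$$k_v=1+o_v\quad(v\in E\setminus S),\qquad k_{s_i}=1+o_{s_i}\xi_{i-1}\xi_i,$$
$$k_{z_0}=1+\xi_l\,a(x_{z_0}),\qquad k_{z_i}=k_i(x_{z_i}\,\|\,x_{z_{i-1}})\quad(1\le i\le m).$$
All other nodes are uniform, and all other bidirected edges carry unused signs. Write $G=\prod_{v\in E\setminus S}(1+o_v)$ and $\Phi=\prod_{v\in S}o_v$. Averaging over the signs gives
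$$p=G\,\Big(\prod_{i=1}^m k_i\Big)(1+a\Phi).$$
Under any intervention on $B$, the density of $X_E$ is $G$. Hence $\Psi_f\equiv0$ by (3).

Let $\mathcal N$ consist of these models subject to the following conditions:

- $a$ is continuous, $\int a=0$ and $|a|<\frac12$;
- each $k_i$ is continuous and $k_i>\frac12$;
- if $m\ge1$, then $k_m(x\,\|\,\cdot)=1$ for all $x$ in some neighbourhood $I$ of $x_b^\circ$.

**Step 3: the decoy.** Let $\beta=\beta(x_b)$ be continuous with values in $[-\frac12,1]$. Add fresh signs $\xi'_0,\dots,\xi'_{l-1}$ on the edges of the path inside $S$, and set $\xi'_l=1$. Replace the mechanisms on $S$ by
$$k_{s_0}^\dagger=1+o_{s_0}\big((1-\beta)\xi_0+\tfrac14\beta\xi_0'\big),\qquad k_{s_i}^\dagger=1+o_{s_i}(\xi_{i-1}\xi_i+\xi'_{i-1}\xi'_i)\quad(i\ge1).$$
These are at least $\frac12$. Average their product over all signs other than $\xi_l$. A term survives only if adjacent nodes contribute the same kind of factor, so the average is
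$$1+\Phi\big((1-\beta)\xi_l+\tfrac14\beta\big).$$
In the observational density, $1+a\Phi$ therefore becomes $1+(a+(\frac14-a)\beta)\Phi$. By (3), the effect at $x^\circ$ becomes $8^{-|E|}\beta(x_b^\circ)/4$.

Let $g$ be continuous on $[0,1]$ with $\int g=0$, $g(x_b^\circ)=1$ and $-\eta_m\le g\le1$, where $\eta_m\le1/(4m+4)$. Take $\beta=g/(1+mg)$. The effect is then
$$2\gamma:=\frac{8^{-|E|}}{4(m+1)}.$$

If $m=0$, the decoy with $a=0$ has the same observational law as the member of $\mathcal N$ with $a=g/4$. This proves the theorem in that case.

From now on let $m\ge1$. Given $\mathcal M\in\mathcal N$, take $g$ supported in $I$, and also replace $k_m$ by the density $k_m(1+mg)$. This gives a regular model with effect $2\gamma$ and density
$$p^\dagger=G\,\Big(\prod_i k_i\Big)\Big[(1+mg)(1+a\Phi)+g\,(\tfrac14-a)\Phi\Big].\tag{4}$$

**Step 4: imitating the decoy.** Take $\eta_i$-pairs $(g_i,h_i)$ for $0\le i<m$. Take continuous functions $g^N\to g$ in $L^1$ that are supported in $I$, have integral zero, satisfy $-\eta_m\le g^N\le1$, and vanish near $x_b^\circ$. To obtain them, cut off the positive part of $g$ near the dose and scale down its negative part. Define $\mathcal M_N$ by
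$$\begin{aligned}
a^N(x)&=a(x)+\big(\tfrac14-a(x)\big)\big(g_0(Nx)-c_N\big),\\
k_i^N(x\,\|\,x')&=k_i(x\,\|\,x')\big[1+h_{i-1}(Nx')\big(g_i(Nx)-c_{i,N}(x')\big)\big]\qquad(1\le i<m),\\
k_m^N(x\,\|\,x')&=k_m(x\,\|\,x')\big[1+h_{m-1}(Nx')\,g^N(x)\big].
\end{aligned}$$
Here $c_N=4\int(\frac14-a(x))g_0(Nx)\,dx$ and $c_{i,N}(x')=\int k_i(x\,\|\,x')g_i(Nx)\,dx$ preserve the normalizations. They tend to zero uniformly by Lemma 3.5.

Up to terms that vanish uniformly as $N\to\infty$, we have
$$\|a^N-a\|_1\le2\eta_0,\qquad |a^N|\le\max(\|a\|_\infty,\tfrac14)+\eta_0,$$
$$\sup_{x'}\|k_i^N-k_i\|_1\le2\eta_i\|k_i\|_\infty\|h_{i-1}\|_\infty,\qquad k_i^N\ge k_i\big(1-\eta_i\|h_{i-1}\|_\infty\big).$$
Choose $\eta_0$, then its pair, then $\eta_1$, and so on, with $\eta_m$ and $g$ last. For any $\varepsilon>0$, we can thus ensure that $\mathcal M_N\in\mathcal N$ and $\mathrm d(\mathcal M_N,\mathcal M)<\varepsilon$ for large $N$. The constant $\gamma$ does not depend on these choices.

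To find the $\tau$-limit of $p_{\mathcal M_N}$, put $P=1+a\Phi$ and $Q=(\frac14-a)\Phi$. By Lemma 3.5, we must average
$$\big(P+Qg_0(t_0)\big)\prod_{i=1}^{m-1}\big(1+h_{i-1}(t_{i-1})g_i(t_i)\big)\cdot\big(1+h_{m-1}(t_{m-1})\,g\big)$$
over $t_0,\dots,t_{m-1}$. Integration over $t_0$ turns the first two factors into $P+(P+Q)g_1$, where $g_m$ is read as $g$. After $m$ such steps we obtain $P+(mP+Q)g$, which is the bracket in (4). Hence $p_{\mathcal M_N}\to p^\dagger$ in $\tau$.

**Step 5: conclusion.** The set
$$\mathcal U_j=\{p:\ \mathrm P_p(T_n>\gamma)>1-1/j\text{ for some }n\ge j\}$$
is $\tau$-open. It contains $p^\dagger$, because the estimator is consistent at the decoy. It therefore contains $p_{\mathcal M_N}$ for large $N$, and Lemma 3.6 applies. The properties $\Psi_f\equiv0$ and $k_v\ge\frac12$ pass to $\mathrm d$-limits. ∎

### 3.5 Why weak continuity is not enough

The front-door graph has no return path. The next result shows that Theorem 3.2(1) does not extend to $\mathbb M_c^+$.

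**Proposition 3.7 (Front-door graph).** The effect of $b$ on $y$ in the front-door graph is not estimable over $\mathbb M_c^+$ at any dose $x^\circ$.

*Proof.* Write $x=x_b$ and $t=x_m$, and put $f=\cos2\pi x_y$ and $\Phi=f/4$. With a uniform sign $\xi$, let $b,m,y$ have densities $1+\xi a(x)$, $k(t\,\|\,x)$ and $1+\xi\Phi$. Then $\Psi_f\equiv0$. Define $\mathcal N$ by the following conditions:

- $a$ is continuous, $\int a=0$, $|a|<\frac12$, and $a=\frac14$ near $x^\circ$;
- $k$ is a trigonometric polynomial in $t$ with coefficients continuous in $x$, with $k>\frac14$ and $k(\cdot\,\|\,x^\circ)>\frac34$.

Let $\omega(x)=|x-x^\circ|^{1/2}$ for $x\ne x^\circ$ and $\omega(x^\circ)=1$. With $W_1$ the Wasserstein distance, use the metric
$$\|a-a'\|_1+\sup_x W_1\big(k(\cdot\,\|\,x),k'(\cdot\,\|\,x)\big)+\sup_x\omega(x)\,\|k(\cdot\,\|\,x)-k'(\cdot\,\|\,x)\|_1.$$
In the completion, $k$ is weakly continuous and all densities are at least $\frac14$. So the completion lies in $\mathbb M_c^+$. On it, $\mathcal M\mapsto p_{\mathcal M}$ is $L^1$-continuous, since $1/\omega$ is integrable.

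Fix $\mathcal M\in\mathcal N$ and an $\eta_0$-pair $(g_0,h_0)$. Let $K_d$ be the Fejér kernel with integral $1$ and maximum $K_d(0)=d$. For $d\ge25$, put $g_1=(K_d-1)/(d-1)$ and $\beta_1=g_1/(1+g_1)$. Choose a Fejér kernel $h_1$ with $\int h_1\beta_1\ge\frac13$. Let $g,\beta,h$ be these three functions evaluated at $Lt$, where $L$ exceeds the degree of $k$. For such $L$, we have $\int k(t\,\|\,x)u(Lt)\,dt=\int u$ for every continuous periodic $u$. Let $\psi$ be continuous with $0\le\psi\le\frac12=\psi(x^\circ)$, supported where $a=\frac14$ and $k>\frac34$.

The decoy gives $m$ the density $k^\dagger=k(1+g+\psi(h-1))$ and $y$ the density $1+\Phi((1-\beta)\xi+\beta/4)$. It is regular. Since $\beta_1\ge-\frac1{12}$ and $\beta_1g_1\ge0$, its effect at $x^\circ$ is
$$\tfrac1{32}\int\beta_1\big(\tfrac12+g_1+\tfrac12h_1\big)\ge\tfrac1{256}.$$
Since $(\frac14-a)\psi=0$, its observational density is $k^\dagger(1+a\Phi)+kg(\frac14-a)\Phi$.

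Take $a^N$ as in Step 4 above, and put
$$k^N=k\big(1+h_0(Nx)g+\psi_N(h-1)\big),$$
where $\psi_N$ is continuous, $0\le\psi_N\le\psi$, $\psi_N(x^\circ)=0$ and $\psi_N\to\psi$ in $L^1$. By Lemma 3.5, the observational densities converge in $\tau$ to that of the decoy.

These models can be kept in any ball about $\mathcal M$ in $\mathcal N$. The change of $a$ is small for small $\eta_0$. The term containing $g$ is then small in $L^1(dt)$, uniformly in $x$, for large $d$, and its negative part is uniformly small. The term containing $\psi_N$ is small in the weighted norm if $\psi$ has small support, and small in $W_1$ if $L$ is large. It lowers $k$ by at most one half of its value, and only where $k>\frac34$. Baire's theorem in the completion, applied to the sets $\mathcal U_j$ of Step 5 with $\gamma=1/512$, finishes the proof. ∎

## 4 Estimation at almost every dose

In this section $B=\{b\}$, and estimators $T_n(x)$ are jointly measurable in the dose $x$ and the sample. We call $T_n$ **a.e. consistent** at $\mathcal M$ if $T_n(x)\to\Psi_f(\mathcal M,x)$ in probability for almost every $x$. The exceptional set may depend on $\mathcal M$.

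### 4.1 A sufficient condition

**Proposition 4.1.** Suppose no bidirected path within $\mathsf{Anc}(A)$ joins $b$ to a child of $b$. Then, for every $f$, some estimator is a.e. consistent at all models in $\mathbb M_{\rm tv}(\mathfrak A)$.

*Proof.* Restrict to $\mathsf{Anc}(A)$. Let $\hat p$ be the histogram with side $1/j_n$, where $j_n\to\infty$ and $j_n^{|\mathcal V|+2}/n\to0$. Then $\hat p\to p$ in $L^1$, in probability.

Consider the section at $x_b=x$. By (F3), its expected sampling error in $L^1$ is at most $j_n(j_n^{|\mathcal V|}/n)^{1/2}+o(1)$. Its bias tends to zero at every Lebesgue point of the $L^1$-valued map $x\mapsto p|_{x_b=x}$. So the section is estimated consistently for almost every $x$.

Now use the factors (1). Suppose that the district of $v$ contains a child of $b$, and that $v$ comes after $b$. The district does not contain $b$, so $r_v=\Gamma_v(p|_{x_b=x})$. In all other cases $r_v=\Gamma_v(p)$. Apply (F1) and (F2). ∎

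### 4.2 The napkin graph

The next result shows that identifiability cannot replace the hypothesis of Proposition 4.1.

**Theorem 4.2 (Failure at almost every dose).** Let $\mathfrak A$ be the napkin graph and $f=\cos2\pi x_y$. For every estimator that is a.e. consistent at all regular models, there is $\mathcal M\in\mathbb M_{\rm tv}(\mathfrak A)$ with $\Psi_f(\mathcal M,\cdot)\equiv0$ and
$$\limsup_{n\to\infty}\mathrm P_{\mathcal M}\big(|T_n(x)|>\tfrac1{200}\big)=1\qquad\text{for almost every }x.$$
In particular, no estimator is a.e. consistent at all models in $\mathbb M_{\rm tv}(\mathfrak A)$.

One small perturbation must now mislead the estimator on many intervals of doses, each at its own sample size. We first make certain pairs $(w,z)$ impossible. Each decoy fills these holes with a tiny mass. We imitate that mass using only finely spaced values of $w$, so most of each hole is empty again and can serve for the next interval.

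*Proof.* Write $w,z,x,y$ for the values of $X_w,X_z,X_b,X_y$, and put $\Phi=\frac14\cos2\pi y$. With a uniform sign $\xi$ on $w\leftrightarrow y$, consider the mechanisms
$$1+\xi a(w),\qquad k(z\,\|\,w),\qquad \ell(x\,\|\,z),\qquad 1+\xi\Phi.$$
The observational density is $k\ell(1+a\Phi)$, and $\Psi_f\equiv0$.

Let $\mathcal N$ consist of the continuous triples $(a,k,\ell)$ such that:

- $k$ and $\ell$ are strictly positive;
- $\int a=0$, $|a|\le\frac34$, and $a$ vanishes on a non-empty open set;
- $\ell$ has *finite rank*, meaning that the functions $\ell(\cdot\,\|\,z)$ span a finite-dimensional space.

Let $\mathcal U_q$ be the set of densities $p$ for which some step function $n(x)\ge q$ satisfies
$$\int_0^1\mathrm P_p\big(|T_{n(x)}(x)|\le\tfrac1{200}\big)\,dx<2^{-q}.$$
This set is $\tau$-open. If $p\in\bigcap_q\mathcal U_q$, the integrands are summable over $q$ for almost every $x$, which gives the conclusion. By Lemma 3.6, it suffices to prove the following. Given $q$, $(a^*,k^*,\ell^*)\in\mathcal N$ and $0<\varepsilon\le\frac12$, some member of $\mathcal N$ within distance $6\varepsilon$ has its density in $\mathcal U_q$.

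**Step 1: making holes.** Take a continuous partition of unity $\psi_1,\dots,\psi_r$ in $z$. Take continuous cutoffs $0\le\tilde\psi_j\le1$ that equal $1$ on $\operatorname{supp}\psi_j$ and have supports of length $O(1/r)$. Inside an interval on which $a^*=0$, choose open intervals $O_1,\dots,O_r$ of a common length $2\alpha$, with disjoint closures. Take continuous cutoffs $0\le\zeta_j\le1$ with disjoint supports and $\zeta_j=1$ on $O_j$.

Multiply $k^*$ by $1-\sum_j\zeta_j(w)\tilde\psi_j(z)$ and normalize in $z$. For large $r$, this changes $k^*$ by at most $\varepsilon$ in $L^1(dz)$, uniformly in $w$.

Fix an integer $R\ge(1+1/\alpha)\|\ell^*\|_\infty/\varepsilon$ and a number $0<\eta<\min(\alpha,\varepsilon)/R$. Let $I_i=((i-1)/R,\,i/R)$. For $i=0,\dots,R$, we construct a continuous triple $(a,k,\ell)$, in which $k$ may vanish, with these properties.

- **(a)** $\int a=0$ and $|a|\le\frac34$. There are disjoint open sets $O_j$ of measure at least $2\alpha-i\eta$ such that $a(w)=0$ and $k(z\,\|\,w)\psi_j(z)=0$ for all $w\in O_j$ and all $z$.
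- **(b)** $\ell$ has finite rank, $\ell\ge(1-\varepsilon)\ell^*$, and $\ell\le\ell^*$ for $x\notin I_1\cup\dots\cup I_i$.
- **(c)** $\|a-a^*\|_1\le i\varepsilon/R$ and $\sup_w\|k-k^*\|_1\le\varepsilon+i\varepsilon/R$.
- **(d)** There are $n_1,\dots,n_i\ge q$ such that the observational density $p$ satisfies
$$\int_{I_{i'}}\mathrm P_p\big(|T_{n_{i'}}(x)|\le\tfrac1{200}\big)\,dx<2^{-q}/R\qquad(i'\le i).$$

The case $i=0$ has just been arranged. Suppose that $(a,k,\ell)$ has these properties for $i-1$.

**Step 2: auxiliary functions.** Each $O_j$ has measure greater than $\alpha$. Choose continuous $0\le\theta_j\le1$ with compact support in $O_j$ and $\int\theta_j=\alpha$. Put $\theta(w,z)=\sum_j\theta_j(w)\psi_j(z)$. Then $0\le\theta\le1$ and $\theta a=\theta k=0$.

Next choose a continuous $\chi$ with compact support in $I_i$ such that
$$|\chi|\le1,\qquad \int\chi(x)\ell(x\,\|\,z)\,dx=0\ \text{ for all }z,\qquad \big|\{x\in I_i:|\chi(x)|<\tfrac12\}\big|<2^{-q}/R.$$
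To obtain it, take a continuous cutoff $0\le u\le1$ with compact support in $I_i$, equal to $1$ on most of $I_i$. Take a continuous periodic $v$ with mean zero and $|v|\le\frac34$, with equality on most of the period. Let $\Pi_L$ be the projection of $v(L\cdot)$ in $L^2(u\,dx)$ onto the span of the $\ell(\cdot\,\|\,z)$. This span is finite-dimensional, so $u\Pi_L\to0$ uniformly. Thus $\chi=u\,(v(L\cdot)-\Pi_L)$ works for large $L$.

Take a continuous $0\le\beta\le1$, supported in $I_i$ and equal to $1$ on $\operatorname{supp}\chi$. Define densities in $x$ by
$$\kappa=c(z)(1-\beta)\ell^*+(1+1/\alpha)\beta\ell,\qquad \kappa_\pm=\kappa\pm\chi\ell/\alpha,$$
where $c(z)$ makes $\int\kappa\,dx=1$. Since $(1+1/\alpha)\ell\ge\ell^*$, we have $c\le1$. Since $\ell\le\ell^*$ on $I_i$, the choice of $R$ gives $c\ge1-\varepsilon$. On $\operatorname{supp}\chi$ we have $\kappa_\pm\ge\ell$. It follows that $\kappa_\pm$ have finite rank and
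$$\kappa_\pm\ge(1-\varepsilon)\ell^*,\qquad \kappa_\pm\le\ell^*\ \text{ outside }I_i.\tag{5}$$
Put $\lambda=\alpha(\kappa-\ell)$. Then $\int\lambda\,dx=0$ and $\lambda\le\ell$, with equality on $\operatorname{supp}\chi$.

**Step 3: the decoy.** Add a uniform sign $s$ on $w\leftrightarrow y$. Add a variable $J\in\{0,\dots,r\}$ on $w\leftrightarrow b$, with $\mathrm P(J=j)=\alpha$ for $j\ge1$; note that $r\alpha\le\frac12$. Put $\psi_0=0$ and
$$D_j=\frac{\theta_j}{\alpha}-1-\xi a\quad(j\ge1),\qquad D_0=-\frac{\alpha}{1-r\alpha}\sum_{j\ge1}D_j.$$
For $0<\rho<1$, define
$$\begin{aligned}
k_w^\dagger&=1+\xi a+\tfrac{1+s}4D_J,&\qquad k_z^\dagger&=(1-\rho)k+\rho,\\
k_b^\dagger&=\ell+\big(\psi_J/\alpha-\tfrac34\big)\lambda,& k_y^\dagger&=1+\Phi\big(\xi+\tfrac{1+4s}{10}\chi(x)\big).
\end{aligned}$$
Each integrates to one, and $k_z^\dagger$ and $k_y^\dagger$ are clearly positive. For $k_w^\dagger$, positivity follows from $D_J\ge-(1+\xi a)$; when $J=0$, use $\sum_j\theta_j\le1+\xi a$. The function $k_b^\dagger$ is affine in $\psi_J\in[0,1]$. Its endpoint values are $\ell-\frac34\lambda>0$ and a convex combination of $\kappa$ and $\ell$. So the decoy is regular. Its effect at dose $x$ is $\chi(x)/80$.

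Since $\mathbb E_JD_J=0$ and $\mathbb E_J[D_J\psi_J/\alpha]=\theta/\alpha-1-\xi a$, we get
$$\mathbb E_J[k_w^\dagger k_b^\dagger]=(1+\xi a)\big(\ell-\tfrac s4\lambda\big)+\tfrac{1+s}4\,\theta(\kappa-\ell).$$
Multiplying by $k_y^\dagger$ and averaging over $\xi$ and $s$ gives
$$\ell(1+a\Phi)+\tfrac1{10}\chi(\ell-\lambda)\Phi+\tfrac14\theta(\kappa-\ell)\big(1+\tfrac12\chi\Phi\big).$$
The middle term vanishes, and $\chi(\kappa-\ell)=\chi\ell/\alpha$. Using $\theta k=0$, we obtain the observational density
$$p^\dagger=k_z^\dagger\,\ell\,(1+a\Phi)+\frac{\rho\theta}4\Big(\kappa-\ell+\frac{\chi\ell}{2\alpha}\Phi\Big).\tag{6}$$

**Step 4: choosing $\rho$ and $n_i$.** Take a continuous periodic $e$ with $e(t+\frac12)=-e(t)$ and $|e|\le\frac12$, which equals $\frac12$ on an interval and has support of measure at most $\eta$ per period. Take a continuous periodic density $h_+$ supported where $e=\frac12$. Put $h_-(t)=h_+(t+\frac12)$ and $h=(h_++h_-)/2$. Then $\int e=\int eh=0$.

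As $\rho\to0$, the density $p^\dagger$ tends in $L^1$ to the current density. Fix $\rho\le\varepsilon/(3R\|h\|_\infty)$ so small that $p^\dagger$ satisfies the $i-1$ inequalities in (d).

Where $|\chi|\ge\frac12$, the effect of the decoy has absolute value at least $1/160$. By a.e. consistency and dominated convergence, $p^\dagger$ also satisfies the $i$-th inequality for some $n_i\ge q$. The $i$ inequalities define a $\tau$-open neighbourhood of $p^\dagger$.

**Step 5: imitating the decoy.** Take a continuous cutoff $0\le\zeta\le1$, supported in $\bigcup_jO_j$ and equal to $1$ on every $\operatorname{supp}\theta_j$. Take continuous periodic $0\le\tilde e_\pm\le1$ with disjoint supports and small integral $\eta'$. Take continuous periodic densities $\tilde h_\pm$ supported where $\tilde e_\pm=1$. Define
$$\begin{aligned}
a^N&=a+\zeta(w)\big(e(Nw)-c_Nh(Nw)\big),\\
k^N&\propto\big(1-\rho h(Nw)\big)k+\rho\big(1-\tfrac\theta4\big)h(Nw)+\frac{\rho\theta}8\sum_\pm h_\pm(Nw)\,\tilde h_\pm(Nz),\\
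\ell^N&=\ell+\sum_\pm\tilde e_\pm(Nz)\,(\kappa_\pm-\ell).
\end{aligned}$$
The constant $c_N$ makes $\int a^N=0$, and $k^N$ is normalized in $z$. By Lemma 3.5, $c_N\to0$ and the normalizing factor tends to $1$ uniformly in $w$.

We check (a)–(c) for large $N$.

- Remove from each $O_j$ the closed set $\{w:Nw\in\operatorname{supp}e\}$, which has measure at most $\eta$. On the remainder, $a^N=a$ and $k^N=k$. On $\operatorname{supp}\zeta$ we have $|a^N|\le\frac12+o(1)$. This gives (a).
- The kernel $\ell^N$ is a convex combination of $\ell$, $\kappa_+$ and $\kappa_-$ with weights depending on $z$. So (5) gives (b).
- We have $\|a^N-a\|_1\le\eta/2+o(1)$ and $\sup_w\|k^N-k\|_1\le2\rho\|h\|_\infty+o(1)$. This gives (c).

By Lemma 3.5 and $\int e=\int eh=0$, the densities $k^N\ell^N(1+a^N\Phi)$ converge in $\tau$ to
$$\Big((1-\rho)k+\rho\big(1-\tfrac\theta4\big)\Big)\Big(\ell+\eta'\sum_\pm(\kappa_\pm-\ell)\Big)(1+a\Phi)+\frac{\rho\theta}8\sum_\pm\kappa_\pm\big(1\pm\tfrac12\Phi\big).$$
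At $\eta'=0$ this expression equals (6), because $\theta a=0$. Choose $\eta'$ so small that it lies in the neighbourhood from Step 4, and then choose $N$ large. This gives (d) and completes the induction.

**Step 6: conclusion.** After $R$ steps, (d) places the density in $\mathcal U_q$. By (b), $\sup_z\|\ell-\ell^*\|_1\le2\varepsilon$. Together with (c), this bounds the distance from the initial triple by $5\varepsilon$. Mix $k$ with the uniform density at a sufficiently small weight. The resulting triple belongs to $\mathcal N$, lies within distance $6\varepsilon$, and still has its density in $\mathcal U_q$. ∎

## 5 Discussion

Over $\mathbb M_{\rm tv}$, identification at every dose, estimation at almost every dose, and estimation at every dose are three different properties. The napkin graph separates the first two, and the back-door graph separates the last two. For one treatment, Corollary 3.3 characterizes the third. The targets in all our counterexamples are means of bounded continuous functions, so tail behaviour of the outcome plays no role.

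The obstruction is that continuity in the parents does not control a density as a function of its own argument. For regular models the difficulty disappears. Their observational densities are continuous and bounded away from zero, so suitable histograms converge uniformly in probability. The integrals, products and ratios in an ID formula preserve this convergence. For identifiable effects, the estimators considered in Theorems 3.2(2) and 4.2 therefore exist.

Three questions remain open. For several treatments, the two conditions of Theorem 3.2 do not cover every query, although Corollary 3.4 decides when all queries in a graph are estimable. For the full class $\mathbb M_c^+$, Proposition 3.7 shows that return paths are not the only obstruction, and we do not have an exact criterion. Finally, we do not know the exact graphical boundary for estimation at almost every dose.
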